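# Cycles and Rank Collapse in Sparse Covariance Estimation under a Vanishing Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

When features outnumber cases, likelihood-based sparse covariance estimation is made well posed by adding a small ridge $\delta I$ to the sample covariance. This paper asks what the global optimum becomes as $\delta\to0$. Suppose there are $n\ge3$ cases and $p$ features, and $k\le p$ nonzero covariances are allowed. If $n+2$ divides $k$, then almost surely, for all small $\delta$, the estimated graph is a disjoint union of cycles of length $n+2$, whatever the true covariance. For other $k\le p$, all but $O(n^3)$ edges lie on such cycles. Under a distance penalty with constant $\rho$, the cycles persist when $\rho$ exceeds a threshold of order $\ln^3(1/\delta)$, and this order is sharp. For larger $k$ we prove a Turán-type inequality: a positive semidefinite matrix of rank $q$ whose range contains $n$ generic vectors has at least $np^2/q-(n+1)q$ nonzero entries. Block diagonal matrices attain this bound to within one edge per block. The inequality determines, to leading order, the rank of every limit point of the estimate.

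## 1 Introduction

Zeros in a Gaussian covariance matrix express marginal independence, so a sparse estimate is usually read as a network. Likelihood methods for producing such estimates include iterative conditional fitting when the zeros are known (Chaudhuri et al., 2007) and lasso penalization when they are not (Bien and Tibshirani, 2011). Xu and Lange (2022) instead allow any $k$ covariances to be nonzero and penalize the distance to this sparsity set.

These objectives can be unbounded below when the number of features $p$ exceeds the number of cases $n$. Bien and Tibshirani (2011) and Xu and Lange (2022) both remedy this by adding $\delta I$ to the sample covariance, and the latter observe that an arbitrarily small $\delta$ suffices for their convergence theory. Cibinel et al. (2024) point out that the effect of this constant was left unexamined, and they tune it by cross-validation. We know of no description of the estimate that a small ridge defines.

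The closest theory decides whether the likelihood is bounded. Drton et al. (2019) prove that, for a fixed covariance graph and known mean, it is almost surely bounded if no connected component has more than $n$ vertices, and almost surely unbounded otherwise. The corresponding problem for sparse inverse covariances is studied by Buhl (1993), Uhler (2012), and Bernstein et al. (2024). Boundedness criteria cannot say which graph is selected when many graphs have unbounded likelihood. That depends on how many eigenvalues each graph can send to zero. The construction of Drton et al. obtains one vanishing eigenvalue from a tree with $n$ edges, which suggests a forest with about $k/n$ of them.

We show that the true number is about $2k/(n+2)$ when $k\le p$, and that cycles of length $n+2$ are the only components achieving this rate. The shape of the selected network is therefore set by the sample size. We then find the scale of the distance penalty at which this behavior begins, and the limiting rank when $k\ge p$.

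Several tools are borrowed. Our cycle matrix is the antiperiodic form of the discrete Wirtinger inequality of Izmestiev (2015). Its angular ordering appears in Buhl (1993) for inverse covariances with two observations, and two cases of our larger blocks correspond to the rigid frameworks of Kelly and Micheletti (2014). Counting parameters to constrain sparse descriptions of generic matrices and subspaces goes back to Valiant (1977) and Paturi and Pudlák (2006). Golovnev et al. (2018) pass to principal submatrices to find sparse bases, and Connelly (2005) uses regular values to exploit genericity. Our contribution lies in the two sharp inequalities, Proposition 2 and Theorem 3, and their consequences for estimation.

## 2 Background and ridge formulation

Let the columns of $X\in\mathbb R^{p\times n}$ be the observations, with $n\ge3$ and $p\ge n+2$. Put $S=XX^T/n$ and $S_\delta=S+\delta I$. We assume only that $X$ has a Lebesgue density, as it does under sampling from any nonsingular normal distribution. For centered data, replace $n$ by $n-1$ throughout.

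The *graph* of a symmetric matrix joins distinct indices whose entry is nonzero. Let $\mathcal C_k$ be the set of symmetric matrices whose graph has at most $k$ edges. The loss and penalized objective of Xu and Lange (2022) are

$$
f_\delta(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S_\delta),\qquad
h_{\rho,\delta}(\Sigma)=f_\delta(\Sigma)+\frac\rho2\operatorname{dist}(\Sigma,\mathcal C_k)^2,
$$

where $\Sigma\succ0$ and distance is measured in the Frobenius norm. Both are coercive for $\delta>0$. We write $\widehat\Sigma_\delta$ for any global minimizer of $f_\delta$ over $\mathcal C_k$, and $\widehat\Sigma_{\rho,\delta}$ for any global minimizer of $h_{\rho,\delta}$.

All results hold for $X$ outside a null set depending only on $n$ and $p$. In particular, any $n$ rows of $X$ are linearly independent. Constants may depend on $X$ and $k$, but not on $\delta$ or $\rho$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order. For a set $V$ of features, $X_V$ denotes the corresponding rows and $S_V$ the principal submatrix. Finally, set

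$$\Lambda=\ln(1/\delta).$$

## 3 Covers and Vanishing Eigenvalues

Call a positive semidefinite matrix $\Theta$ a *cover* if its range contains the columns of $X$. Equivalently, $S\preceq C\Theta$ for some constant $C$. A cover of nullity $r$ satisfies

$$
f_\delta(\Theta+\delta I)=-r\Lambda+O(1). \tag{1}
$$

Sparse covers of low rank therefore have a large likelihood when the ridge is small.

To build one, take any set $V$ of $n+2$ features. The linear dependencies among their rows form the plane $\ker X_V^T$. Write a basis of this plane as two columns, with rows $u_i\in\mathbb R^2$. The $u_i$ are pairwise independent, since otherwise some dependency would involve at most $n$ rows. Order the lines $\mathbb Ru_i$ cyclically by angle and join consecutive features. We call the result the *angular cycle* of $V$. It does not depend on the basis.

**Proposition 1.** *For every set $V$ of $b\ge n+2$ features there is a positive definite $n\times n$ matrix $H$ such that $X_VHX_V^T$ has at most $b^2-n(n+1)+2$ nonzero entries. If $b=n+2$, its graph is the angular cycle of $V$.*

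Placing such blocks along the diagonal, with unit variances for unused features, produces a cover. In particular, $n+2$ edges suffice for two zero eigenvalues.

A converse must allow for estimates in which some eigenvalues vanish while others diverge. For a graph $G$ on a set $V$ of features, let $\nu(G)$ be the number of indices $i$ for which

$$
\inf\{\lambda_i(\Theta):\ \Theta\succ0,\ \Theta\succeq S_V,\ \Theta\text{ has graph }G\}=0 .
$$

We have $\nu(G)<|V|$ because $S$ has a positive diagonal. As there are finitely many graphs, some $\gamma>0$ satisfies

$$
\lambda_{\nu(G)+1}(\Theta)\ge\gamma \tag{2}
$$

for all such $G$ and $\Theta$. If $G$ has $e$ edges, define its *excess* by $\epsilon(G)=2e-(n+2)\nu(G)$.

**Proposition 2.** *Every graph $G$ has $\epsilon(G)\ge0$. If $c(G)$ of its components are cycles of length $n+2$, then*

$$\nu(G)\le 2c(G)+5n\,\epsilon(G).$$

Thus each vanishing eigenvalue requires at least $(n+2)/2$ edges, and a graph that comes close to this rate consists mostly of cycles. All proofs are given in the Appendix.

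## 4 The Estimate under a Small Ridge

### 4.1 Cycles

We say that an estimate *collapses in exactly $r$ directions* if, as $\delta\to0$, its $r$ smallest eigenvalues stay between positive multiples of $\delta$ and the others stay between positive constants.

**Theorem 1.** *Let $n+2\le k\le p$, and write $k=j(n+2)+s$ with $0\le s\le n+1$. Almost surely, the following hold for all sufficiently small $\delta$.*

1. *If $s=0$, the graph of $\widehat\Sigma_\delta$ consists of $j$ disjoint cycles of length $n+2$ and isolated vertices. Each cycle is the angular cycle of its vertex set.*
2. *For any $s$, at least $j-5ns$ components of the graph are cycles of length $n+2$.*
3. *As $\delta\to0$, the eigenvalue $\lambda_{2j}(\widehat\Sigma_\delta)$ tends to zero, while $\lambda_{2j+2}(\widehat\Sigma_\delta)$ stays bounded away from zero. If $2s<n+2$, then $\widehat\Sigma_\delta$ collapses in exactly $2j$ directions and $f_\delta(\widehat\Sigma_\delta)=-2j\Lambda+O(1)$.*

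By the second assertion, only $O(n^3)$ edges lie outside the cycles, however large $k$ and $p$ may be. The true covariance can influence which features share a cycle, their order, and how small $\delta$ must be. When $s=0$, it has no influence on the isomorphism type of the graph. For instance, the migration study of Xu and Lange (2022) has $n=11$ and $p=191$. At these dimensions, $k=182$ yields fourteen cycles of length thirteen for almost every dataset.

### 4.2 The Distance Penalty

In practice the constraint is enforced through a finite $\rho$, and a network is obtained by projecting the estimate onto $\mathcal C_k$. The next result shows how large $\rho$ must be for the constraint to take effect.

**Theorem 2.** *Let $k$, $j$, and $s$ be as in Theorem 1. Almost surely, there are constants $c_1,c_2>0$ such that the following hold for all sufficiently small $\delta$.*

1. *If $\rho\ge c_2\Lambda^3$, every projection of $\widehat\Sigma_{\rho,\delta}$ onto $\mathcal C_k$ has at least $j-5ns$ components that are cycles of length $n+2$. Moreover, $\lambda_{2j+2}(\widehat\Sigma_{\rho,\delta})\ge\gamma/(4p\Lambda)$.*
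2. *If $\rho\le c_1\Lambda^3$, then $\lambda_{p-n}(\widehat\Sigma_{\rho,\delta})\le\sqrt\delta$.*

Below the scale $\Lambda^3$, the global optimum is nearly singular in as many directions as the sample covariance. Above it, the cycles appear.

### 4.3 The Limiting Rank

When $k>p$, disjoint cycles cannot use all the available edges. Let $q_k$ be the least rank of a cover in $\mathcal C_k$. A direct parameter count gives $p+k\ge n(p-q_k)$, which says nothing once $k\ge np$. The following inequality remains sharp in that range.

**Theorem 3.** *Almost surely, every cover in $\mathcal C_k$ of rank $q$ satisfies*

$$
2k+p\ \ge\ \frac{np^2}{q}-(n+1)q. \tag{3}
$$

*If $k\ge p$ and $q_*$ is the positive number giving equality in (3), then*

$$
q_*\le q_k\le(1+2/n^2)\,q_*+n+1. \tag{4}
$$

With $j$ equal blocks from Proposition 1, the rank is $q=jn$, and the number of nonzero entries exceeds the right side of (3) by at most $2j$. Thus disjoint equal blocks are nearly extremal, as disjoint equal cliques are extremal in Turán's theorem on independent sets.

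**Theorem 4.** *Almost surely, the following hold as $\delta\to0$.*

1. *At least $p-q_k$ eigenvalues of $\widehat\Sigma_\delta$ tend to zero, and every limit point of $\widehat\Sigma_\delta$ has rank $q_k$.*
2. *If the constraints $\Sigma_{ii}\le M$ are added, for any fixed $M>0$, the minimizer collapses in exactly $p-q_k$ directions.*
3. *Let $k=\lfloor\alpha\binom p2\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. If $p$ is sufficiently large in terms of $n$ and $\alpha$, then $q_k=n\lceil1/\alpha\rceil$, and $\widehat\Sigma_\delta$ collapses in exactly $p-q_k$ directions without added constraints.*

For example, suppose $n\to\infty$ and $p/n\to\infty$, with average degree $2k/p\sim\xi n$ for some $\xi>0$. Then (4) gives

$$
\frac{q_k}{p}\longrightarrow\frac{\sqrt{\xi^2+4}-\xi}{2}.
$$

The bounds are also informative at moderate sizes. For $n=11$, $p=191$, and $k=12000$, inequality (3) gives $q_k\ge17$, while two blocks give $q_k\le22$.

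## 5 Discussion

A small ridge guarantees that the sparse covariance problem has a solution. As the ridge vanishes, that solution is governed by the linear dependencies that any $n$ observations must satisfy. For $k\le p$ these dependencies produce cycles of length $n+2$, and for larger $k$ they produce the ranks in (4). The ridge should therefore be treated as a statistical tuning parameter, as Cibinel et al. (2024) advocate.

Our results concern global optima for fixed data. They do not assert that a descent algorithm finds these optima, and they do not bound how small $\delta$ must be. A cycle lowers the loss by about $2\Lambda/(n+2)$ per edge, so we expect the required ridge to be very small when $n$ is large.

Two points remain open. When $2s\ge n+2$, Theorem 1 determines the number of vanishing eigenvalues only to within one. Also, we prove that $\widehat\Sigma_\delta$ stays bounded only when $2s<n+2$ in Theorem 1 and in the dense case of Theorem 4. Elsewhere, without a bound on the variances, we have not excluded that diverging variances allow more than $p-q_k$ eigenvalues to vanish.

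## A Appendix

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). Such a set is a finite disjoint union of smooth manifolds. Taking closures or semialgebraic images does not increase dimension. A semialgebraic function of one variable is bounded by a power of its argument near infinity.

A *base* of an $r$-dimensional subspace $\mathcal U\subset\mathbb R^V$ is a set $N$ of $r$ coordinates such that restriction $\mathcal U\to\mathbb R^N$ is bijective. For $i\in N$, let $v^{(i)}\in\mathcal U$ be the vector whose restriction is the $i$th unit vector. If $b\notin N$ and $v^{(i)}_b\ne0$, replacing $i$ by $b$ gives another base. This proves the *exchange property*: if the coordinates carry weights and $N$ has maximum total weight, then $v^{(i)}$ vanishes at every coordinate heavier than $i$.

We also use repeatedly that, for any $\Sigma\succ0$,

$$
a\Sigma\succeq S_\delta,\qquad\text{where }a=\operatorname{tr}(\Sigma^{-1}S_\delta). \tag{5}
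$$

This holds because the largest eigenvalue of $\Sigma^{-1/2}S_\delta\Sigma^{-1/2}$ is at most its trace.

### Proof of Proposition 1

First let $b=n+2$. After relabeling, write $u_i=\mu_i(\cos\phi_i,\sin\phi_i)$ with $\mu_i\ne0$ and $0\le\phi_1<\cdots<\phi_b<\pi$. Put $\phi_{b+1}=\phi_1+\pi$ and $\alpha_i=\phi_{i+1}-\phi_i\in(0,\pi)$. Given $v\in\mathbb R^b$, put $y_i=v_i/\mu_i$ and $y_{b+1}=-y_1$.

Let $g$ be the continuous function with $g(\phi+\pi)=-g(\phi)$ and $g(\phi_i)=y_i$ that solves $g''=-g$ between consecutive nodes. Integration by parts on each interval gives

$$
\int_{\phi_1}^{\phi_1+\pi}(g'^2-g^2)
=\sum_{i=1}^b\frac{(y_i^2+y_{i+1}^2)\cos\alpha_i-2y_iy_{i+1}}{\sin\alpha_i}.
$$

The right side is a quadratic form $v^T\Theta v$ whose graph is the angular cycle. The Fourier series of $g$ contains only odd frequencies. By Parseval's identity the integral is nonnegative, and it vanishes exactly when $g$ is a combination of $\cos\phi$ and $\sin\phi$. That condition is equivalent to $v\in\ker X_V^T$. Hence $\Theta=X_VHX_V^T$ with $H\succ0$.

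This matrix has $b^2-3b=n(n+1)-2$ zero entries. For a larger set $V$, use the matrix $H$ obtained from any $n+2$ of its features. The same zeros then occur in $X_VHX_V^T$. ∎

### Proof of Proposition 2

We begin with a parameter count that requires no bound on the matrices involved.

**Lemma 1.** *Let $G$ be a connected graph on $V$ with $e$ edges, and let $\Theta_t\succ0$ be a sequence with graph $G$. Let $N\subset V$ be nonempty, and put $B=V\setminus N$. For $N'\subset N$ define*

$$W_t(N')=\{v:\ (\Theta_tv)_B=0,\ v_{N\setminus N'}=0\}.$$

*Suppose these subspaces converge to a subspace of $\ker X_V^T$ whose vectors all vanish on $Z\subset B$. Then*

$$
n|N'|\le 2e-\sum_{i\in N}\deg i-|Z|. \tag{6}
$$

*Proof.* The space $W_t(N')$ has dimension $|N'|$ because $(\Theta_t)_B$ is invertible. Its equations in $B$ are

$$v_a=\sum_{b\sim a}w_{ab}v_b,\qquad w_{ab}=-(\Theta_t)_{ab}/(\Theta_t)_{aa}\ne0 .$$

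They involve $\sum_{a\in B}\deg a=2e-\sum_{i\in N}\deg i$ coefficients.

Let $\pi$ set the coordinates in $Z$ to zero. The spaces $\pi W_t(N')$ have the same dimension and limit as $W_t(N')$. Rescaling $v_a$ by a nonzero factor $\mu_a$, with $\mu_a=1$ outside $Z$, leaves them unchanged and replaces $w_{ab}$ by $\mu_aw_{ab}/\mu_b$. For each $z\in Z$, choose a neighbor $z^+$ closer to $V\setminus Z$. Choosing the $\mu_z$ in order of distance makes all $|Z|$ coefficients $w_{zz^+}$ equal to one.

Thus $\pi W_t(N')$ belongs to a semialgebraic family of subspaces of dimension at most $D$, the right side of (6). Its limit lies in the closure of that family, which also has dimension at most $D$. The matrices $X$ for which $X_V$ is orthogonal to some member of this closure form a set of dimension at most $D+n(p-|N'|)$. This is a null set if $D<n|N'|$. The family depends only on $G$, $N$, $N'$, $Z$, and the map $z\mapsto z^+$, so only finitely many null sets are discarded. ∎

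We now prove the proposition. Three properties of $\nu$ are immediate. It vanishes on graphs with at most $n$ vertices, since then $S_V\succ0$. It is at most the sum of its values on the components. Finally, eigenvalue interlacing gives

$$
\nu(G)\le\nu(G-T)+|T| \tag{7}
$$

for every vertex set $T$.

By the second property, the excesses of the components sum to at most $\epsilon(G)$. It therefore suffices to prove, for connected $G$, that $\epsilon\ge0$, and that $\nu\le5n\epsilon$ unless $G$ is a cycle of length $n+2$. We may assume $r=\nu(G)\ge1$.

*Step 1: paths and cycles.* Deleting every $(n+1)$st vertex of a path leaves components with at most $n$ vertices. Hence $(n+1)r\le e+1$. Every path thus satisfies

$$
n\nu\le e, \tag{8}
$$

and so $\epsilon\ge(n-2)r\ge r$.

For a cycle, deleting one vertex first gives $(n+1)(r-1)\le e-1$. If $r\ge3$, this yields $\epsilon\ge n(r-2)\ge r$. If $r=2$, it yields $e\ge n+2$ and $\epsilon=2(e-n-2)$, which is at least $r$ unless $e=n+2$. If $r=1$, the cycle has at least $n+1$ vertices, so $\epsilon\ge n$.

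From now on, assume that the set $T$ of vertices of degree at least three is nonempty.

*Step 2: the limiting null space.* Choose positive definite $\Theta_t\succeq S_V$ with graph $G$ and $\lambda_r(\Theta_t)\to0$. Along a subsequence, the span $\mathcal U_t$ of the first $r$ eigenvectors converges to a space $\mathcal U$. Since $\Theta_t\succeq S_V$, we have $\mathcal U\subset\ker X_V^T$.

Call $N\subset V$ *admissible* if the principal submatrices $(\Theta_t)_B$, with $B=V\setminus N$, have bounded inverses. By interlacing, an admissible set has at least $r$ elements. Every base of $\mathcal U$ is admissible. Indeed, unit vectors supported on its complement stay a fixed distance from $\mathcal U_t$ for large $t$, and $\lambda_{r+1}(\Theta_t)\ge\gamma$.

If $N$ is admissible and $|N|=r$, then $W_t(N)\to\mathcal U$. To see this, take a unit vector $v\in\mathcal U_t$ and subtract $[(\Theta_t)_B]^{-1}(\Theta_tv)_B$ from its coordinates in $B$. The result lies in $W_t(N)$, and the correction has norm $O(\lambda_r(\Theta_t))$. Lemma 1 with $N'=N$ and $Z=\emptyset$ now gives

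$$
\epsilon\ge\sum_{i\in N}(\deg i-2). \tag{9}
$$

*Step 3: leaves.* Fix a base $N$ of maximum total degree. Let $L$ be its set of vertices of degree one. The neighbor $i'$ of $i\in L$ has degree at least two, because $G$ is connected and is not a single edge. The exchange property gives $v^{(i)}_{i'}=0$.

Row $i$ of $\Theta_t$ is supported on $\{i,i'\}$ and has norm at least $S_{ii}>0$. Normalizing this row and passing to a subsequence gives a nontrivial relation $\alpha v_i+\beta v_{i'}=0$ on $\mathcal U$. Evaluation at $v^{(i)}$ shows $\alpha=0$. Hence $\mathcal U$ vanishes on $L'=\{i':i\in L\}$, and in particular $L'\cap N=\emptyset$.

Put $N^*=(N\setminus L)\cup L'$. The submatrix of $\Theta_t$ on the complement of $N^*$ is the direct sum of a principal submatrix of $(\Theta_t)_{V\setminus N}$ and the scalars $(\Theta_t)_{ii}\ge S_{ii}$ for $i\in L$. Thus $N^*$ is admissible. This forces $|N^*|=r$ and $|L'|=|L|$. All vertices of $N^*$ have degree at least two. Writing $\tau=|N\cap T|$ and $\tau'=|L'\cap T|$, we obtain from (9), applied to $N^*$,

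$$
\epsilon\ge\tau+\tau'\ge0. \tag{10}
$$

*Step 4: vertices of higher degree.* Apply Lemma 1 to the base $N$, with $N'=N\setminus T$ and $Z=(T\setminus N)\cup L'$. The spaces $W_t(N')$ converge to the span of the $v^{(i)}$ with $i\in N'$. This span vanishes on $Z$ by the exchange property and Step 3. Also,

$$\sum_{i\in N}\deg i\ge2r+\tau-|L|,\qquad |Z|=|T|-\tau+|L|-\tau'.$$

Therefore $n(r-\tau)\le2e-2r-|T|+\tau'$. Together with (10), this gives

$$|T|\le\epsilon+n\tau+\tau'\le(n+1)\epsilon .$$

The graph $G-T$ is a union of paths with at most $e-\tfrac32|T|$ edges. By (7) and (8), $r\le|T|+(e-\tfrac32|T|)/n$. Substituting $2e=(n+2)r+\epsilon$ yields

$$
(n-2)r\le(2n-3)|T|+\epsilon\le(2n^2-n-2)\epsilon\le5n(n-2)\epsilon ,
$$

where the last inequality uses $n\ge3$. ∎

### Proof of Theorem 1

**Lemma 2.** *We have $p\widehat\Sigma_\delta\succeq S_\delta$. If $\mathcal C_k$ contains a cover of nullity $r\ge1$, then $\lambda_r(\widehat\Sigma_\delta)\to0$, and the graph of $\widehat\Sigma_\delta$ has $\nu\ge r$ for small $\delta$. If also $\nu(G)\le r$ for every graph with at most $k$ edges, then $\widehat\Sigma_\delta$ collapses in exactly $r$ directions and $f_\delta(\widehat\Sigma_\delta)=-r\Lambda+O(1)$.*

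*Proof.* Since $\mathcal C_k$ is a cone, optimality under scaling gives $a=p$ in (5). Hence every eigenvalue is at least $\delta/p$. By (2), all but the first $\nu$ are at least $\gamma/p$. On the other hand, (1) gives

$$\ln\det\widehat\Sigma_\delta\le-r\Lambda+O(1).$$

These bounds force $\nu\ge r$ for small $\delta$. They also give $(p-r+1)\ln\lambda_r\le-\Lambda+O(1)$, so $\lambda_r\to0$. If $\nu=r$, the product of the lower bounds is already a constant multiple of $\delta^r$. Each eigenvalue is then within a constant factor of its lower bound. ∎

By Proposition 1, $j$ disjoint cycles give a cover in $\mathcal C_k$ of nullity $2j$. For small $\delta$, the graph $G$ of $\widehat\Sigma_\delta$ therefore has $\nu(G)\ge2j$ and $\epsilon(G)\le2s$. Proposition 2 gives $c(G)\ge j-5ns$, which is assertion 2.

Proposition 2 also gives $\nu\le2j+2s/(n+2)<2j+2$ for every graph with at most $k$ edges. Assertion 3 follows from (2) and Lemma 2.

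If $s=0$, the $j$ cycles use all $k$ edges, and it remains to identify their order. Suppose a particular graph occurs along a sequence $\delta\to0$. By assertion 3, a subsequence of the estimates converges to a cover of nullity $2j$. The null space of each cycle block $\Theta$, on a vertex set $V$, lies in the plane $\ker X_V^T$. Isolated vertices contribute no nullity, so each such null space equals its plane.

Let $ab$ be an edge of this cycle, and let $i$ be any other vertex of it. The null vector $v_c=\det(u_i,u_c)$ vanishes only at $i$. Its restriction spans the null space of the submatrix on the path $V\setminus\{i\}$. For $w$ supported on this path,

$$
w^T\Theta w=-\sum_{cd}\Theta_{cd}v_cv_d\left(\frac{w_c}{v_c}-\frac{w_d}{v_d}\right)^2,
$$

where the sum runs over the edges of the path. The differences in parentheses can be prescribed freely. Positive semidefiniteness and nullity one therefore give $\Theta_{ab}v_av_b<0$.

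It follows that the sign of $\det(u_i,u_a)\det(u_i,u_b)$ does not depend on $i$. This sign distinguishes the two arcs of directions between $\mathbb Ru_a$ and $\mathbb Ru_b$. All other lines thus lie in one arc, so $a$ and $b$ are consecutive in the angular cycle. Since there are finitely many graphs, assertion 1 follows. ∎

### Proof of Theorem 2

Write $\Sigma=\widehat\Sigma_{\rho,\delta}$ and $d=\operatorname{dist}(\Sigma,\mathcal C_k)$, and define $a$ by (5). Differentiating $h_{\rho,\delta}(t\Sigma)$ at $t=1$ gives $a=p+\rho d^2$. Comparison with the identity matrix gives $p\ln(\delta/a)+a\le O(1)$. Hence $a\le2p\Lambda$ for small $\delta$, uniformly in $\rho$.

Suppose $\rho\ge128p^3\Lambda^3/\gamma^2$. Then $ad\le(a^3/\rho)^{1/2}\le\gamma/4$. Let $\Theta$ be a projection of $\Sigma$ onto $\mathcal C_k$, with graph $G$. The matrix $a(\Theta+dI)\succeq a\Sigma\succeq S_\delta$ also has graph $G$. By (2),

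$$
\lambda_{\nu(G)+1}(\Sigma)\ge\frac\gamma a-2d\ge\frac{\gamma}{2a}.
$$

Since $\nu(G)\le2j+1$, this proves the stated eigenvalue bound. It also gives

$$
h_{\rho,\delta}(\Sigma)\ge-\nu(G)\Lambda+a-p\ln a-O(1)\ge-\nu(G)\Lambda-O(1).
$$

The cover with $j$ cycles gives $h_{\rho,\delta}(\Sigma)\le-2j\Lambda+O(1)$. Thus $\nu(G)\ge2j$ for small $\delta$, and Proposition 2 yields assertion 1.

For assertion 2, put $\eta=(1+\rho)^{-1/3}$. Then

$$
h_{\rho,\delta}(\eta S_\delta)\le\ln\det S_\delta+\frac p\eta+\frac{\rho\eta^2}{2}\|S\|_F^2
\le-(p-n)\Lambda+C(1+\rho)^{1/3}.
$$

If $c_1$ is small enough, the last term is at most $\Lambda/4$ whenever $\rho\le c_1\Lambda^3$ and $\delta$ is small. By (5), $\lambda_i(\Sigma)\ge\lambda_i(S_\delta)/a$ for every $i$. If $\lambda_{p-n}(\Sigma)>\sqrt\delta$, these bounds give

$$h_{\rho,\delta}(\Sigma)\ge-(p-n-\tfrac12)\Lambda+a-(p-1)\ln a-O(1).$$

As $a-(p-1)\ln a$ is bounded below, this contradicts optimality for small $\delta$. ∎

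### Proof of Theorem 3

Let $\Theta$ be a symmetric matrix on a set $V$ of features, with graph $G$ and nullity $r$. Let the columns of $U$ form a basis of its null space, and denote the rows of $U$ by $u_i\in\mathbb R^r$. Put

$$A_i=\operatorname{span}\{u_l:\ l=i\text{ or }l\sim i\},\qquad d_i=\dim A_i .$$

Let $\mathcal L_G$ be the space of symmetric matrices supported on the diagonal and the edges of $G$.

**Lemma 3.** *If the range of $\Theta$ contains the columns of $X_V$, then the space*

$$\mathcal E=\{\Delta U:\ \Delta\in\mathcal L_G,\ U^T\Delta U=0\}$$

*has dimension at least $nr$. Moreover, $\sum_{i\notin N}d_i\ge nr$ for every base $N$ of $\ker\Theta$.*

*Proof.* Partition the symmetric matrices with graph $G$ and nullity $r$ into finitely many smooth manifolds $\mathcal M$. By Sard's theorem, almost every $X_V$ is a regular value of all the maps

$$\mathcal M\times\mathbb R^{V\times n}\to\mathbb R^{V\times n},\qquad(\Theta,Y)\mapsto\Theta Y.$$

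There are finitely many choices of $V$, $G$, and $r$, so one null set covers them all.

Write $X_V=\Theta Y$. By regularity, $(\Delta,Y')\mapsto\Delta Y+\Theta Y'$ is surjective as $\Delta$ ranges over the tangent space of $\mathcal M$. Multiplying by $U^T$ shows that $\Delta\mapsto(\Delta U)^TY$ maps this tangent space onto $\mathbb R^{r\times n}$. Every tangent vector lies in $\mathcal L_G$. It also satisfies $U^T\Delta U=0$, as one sees by differentiating $\Theta(t)U(t)=0$ along a curve of constant rank. Hence $\dim\mathcal E\ge nr$.

If $F\in\mathcal E$, then row $i$ of $F$ lies in $A_i$. The equation $U^TF=0$ determines the rows in $N$ from the others. Thus $\dim\mathcal E\le\sum_{i\notin N}d_i$. ∎

Now let $\Theta\in\mathcal C_k$ be a cover of rank $q$, and put $r=p-q$. Inequality (3) is trivial if $r=0$. Otherwise choose a base $N$ maximizing $\sum_{i\in N}d_i$, and take the vectors $v^{(i)}$ as the columns of $U$. For $i\in N$, the row $u_i$ is then the $i$th unit vector of $\mathbb R^N$, so $d_i\ge1$.

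*Step 1: the dimensions $d_i$ are large on $N$.* For an integer $m\ge1$, let $V_m=\{i:d_i\le m\}$. Since $\Theta\succeq0$, the null space of $\Theta_{V_m}$ consists of the null vectors of $\Theta$ supported in $V_m$. By the exchange property, it is spanned by the $v^{(i)}$ with $i\in N\cap V_m$. It therefore has base $N\cap V_m$ and is orthogonal to the columns of $X_{V_m}$.

Passing to this submatrix cannot increase any $d_i$. Lemma 3 gives

$$
\sum_{i\in V_m\setminus N}d_i\ \ge\ n\,|N\cap V_m| .
$$

Multiply by $1/m-1/(m+1)$ and sum over $m\ge1$. Each of the $q$ indices outside $N$ contributes at most one to the left side. Hence $q\ge n\sum_{i\in N}1/d_i$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\in N}d_i\ge\frac{nr^2}{q}. \tag{11}
$$

*Step 2: maintaining the nullity imposes many conditions.* Let $\mathcal Q=\{U^T\Delta U:\Delta\in\mathcal L_G\}$. This space contains $u_iz^T+zu_i^T$ for all $i$ and all $z\in A_i$.

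Let $\mathcal R$ be the space of $N\times N$ matrices with zero diagonal whose $i$th row lies in $A_i$. Its dimension is $\sum_{i\in N}(d_i-1)$. The space $\mathcal Q$ contains all diagonal matrices, as well as $R+R^T$ for every $R\in\mathcal R$.

Let $\mathcal R_0$ be the skew-symmetric members of $\mathcal R$, and let $D$ be diagonal with distinct positive entries. Then $D\mathcal R_0\subset\mathcal R$. If both $R$ and $DR$ are skew-symmetric, then $(D_{ii}-D_{ll})R_{il}=0$ for all $i,l$, so $R=0$. Therefore $\mathcal R_0\cap D\mathcal R_0=\{0\}$, and $\dim\mathcal R_0\le\frac12\dim\mathcal R$. Since $\mathcal R_0$ is the kernel of $R\mapsto R+R^T$ on $\mathcal R$,

$$
\dim\mathcal Q\ge r+\frac12\sum_{i\in N}(d_i-1)=\frac12\Big(r+\sum_{i\in N}d_i\Big). \tag{12}
$$

*Step 3: the lower bound.* By Lemma 3, the kernel of $\Delta\mapsto U^T\Delta U$ on $\mathcal L_G$ has dimension at least $nr$. Combining this with (11) and (12),

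$$
p+k\ge\dim\mathcal L_G\ge nr+\frac12\Big(r+\frac{nr^2}{q}\Big).
$$

Substituting $r=p-q$ gives (3). The right side of (3) decreases in $q$, so $q_k\ge q_*$.

*Step 4: the upper bound.* Put $\theta=1+2/n^2$, $\beta=n+1-9/(4n)$, and $j=\lceil\theta q_*/n\rceil$. Since $\beta\ge n$, we have $\theta^2\beta\ge\beta+4/n\ge n+1$.

If $j(n+2)\le p$, divide the features into $j$ blocks whose sizes differ by at most one. The squared sizes sum to at most $p^2/j+j/4$. Proposition 1 gives a cover of rank $q=jn$ whose number of nonzero entries is at most

$$
\frac{np^2}{q}-\beta q\le\frac{np^2}{\theta q_*}-\beta\theta q_*
\le\frac1\theta\Big(\frac{np^2}{q_*}-(n+1)q_*\Big)\le2k+p .
$$

Its diagonal is positive, so it belongs to $\mathcal C_k$. Its rank is less than $\theta q_*+n$.

If $j(n+2)>p$, use $\lfloor p/(n+2)\rfloor\le j-1$ cycles and at most $n+1$ isolated features. This cover has at most $p\le k$ edges and rank at most $n(j-1)+n+1\le\theta q_*+n+1$. ∎

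### Proof of Theorem 4

Put $r=p-q_k$. By Lemma 2, at least $r$ eigenvalues vanish, and every limit point is a cover in $\mathcal C_k$. No such cover has nullity greater than $r$. This proves assertion 1.

For assertion 2, let $t_0=\lambda_p(S)$. For $t\ge t_0$ define

$$
\psi(t)=\min\{\lambda_{r+1}(\Theta):\ \Theta\in\mathcal C_k,\ \Theta\succeq S,\ \Theta_{ii}\le t\text{ for all }i\}.
$$

The minimum is over a nonempty compact set of covers, so $\psi(t)>0$. The function $\psi$ is nonincreasing and semialgebraic. Hence $\psi(t)\ge ct^{-m}$ on $[t_0,\infty)$ for some $c,m>0$.

Let $\Sigma$ be a minimizer under the variance bound. By (5), every eigenvalue of $\Sigma$ is at least $\delta/a$, and all but $r$ are at least $\psi(t_0+aM)/a$. Thus

$$f_\delta(\Sigma)\ge-r\Lambda+a-C\ln(2+a).$$

A cover of nullity $r$ can be scaled to have diagonal at most $M/2$. By (1), $f_\delta(\Sigma)\le-r\Lambda+O(1)$, so $a$ is bounded. The first $r$ eigenvalues are then at least a constant multiple of $\delta$, and the others are at least a constant. Since $\det\Sigma=O(\delta^r)$, matching upper bounds follow.

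For assertion 3, put $j=\lceil1/\alpha\rceil$, so that $1/j<\alpha<1/(j-1)$. For large $p$, a cover with $j$ nearly equal blocks lies in $\mathcal C_k$ and has rank $jn$.

The theorem of Erdős and Stone (1946) states that, for fixed $j\ge2$, $n$, and $\eta>0$, every sufficiently large graph of edge density at least $1-1/(j-1)+\eta$ contains a complete $j$-partite subgraph with parts of size $n$. Apply it to the complement of any graph $G$ on the $p$ features with at most $k$ edges. We obtain $jn$ vertices inducing a subgraph of $G$ whose components have at most $n$ vertices. By (7), $\nu(G)\le p-jn$. Lemma 2 shows that $\widehat\Sigma_\delta$ collapses in exactly $p-jn$ directions, and assertion 1 gives $q_k=jn$. ∎
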